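# One random walk step is enough: the PWLR representation determines every randomly perturbed graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Persistent Weisfeiler-Lehman Random walk (PWLR) scheme of Park et al. diffuses node features and records the persistent homology of their differences along edges. It returns two sorted lists of numbers and no incidence data. We prove that, after a slight perturbation of the input, these lists determine the graph. Take any graph on $n$ nodes and flip each pair of nodes with probability $d/n\le 1/2$, where $d\ge C\log^2 n/(\log\log n)^3$. With high probability, the representation computed from a single random walk step separates the result from every non-isomorphic graph on $n$ nodes, even without node labels. The bound on $d$ is optimal up to the constant. For Erdős–Rényi graphs and perturbed graphs of bounded degree, the separation survives inverse polynomial errors. With noisy continuous features, the same conclusion holds for every 5-connected graph without flipping any edge, and it fails for 4-connected graphs.

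## 1 Introduction

A classifier can separate two graphs only if their representations differ. Persistent homology seems poorly placed in this respect. A barcode records the heights at which components merge and cycles appear, and forgets where in the graph these events occur. We show that, for one representation already in use, the forgotten information can typically be recovered in full.

**[Related Works]** The Weisfeiler-Lehman (WL) test identifies almost every graph [2]. Anastos, Kwan and Moore [1] extended this to any graph whose node pairs are flipped with probability $d/n$, for $d\ge(1+\varepsilon)\log n$, by running WL until it stabilizes. Gaudio, Rácz and Sridhar [9] obtained a labeling of depth three for a restricted class of perturbed graphs. Johnston, Kronenberg, Roberts and Scott [13] showed that $G(n,d/n)$ becomes reconstructible from its balls of radius three when $d$ has order
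$$d_*:=\frac{\log^2 n}{(\log\log n)^3}.$$
These invariants all retain which node label is adjacent to which. For the uniform random graph, completeness is also known for the generalized spectrum [19] and for caterpillar counts [15].

The expressive power of persistent homology has been studied for suitably chosen filtrations [3, 12]. Pineda Montoya et al. [17] ask when persistence determines a signal diffusing on a known domain. Here the filtration is prescribed and the graph is unknown.

The closest results come from distance geometry. Unlabeled edge lengths determine a 3-connected graph placed generically on a line [10]. Connelly, Gortler and Theran [6] recover such a graph efficiently when the positions are independent random integers with $|E|^2$ bits. Both results rest on Whitney's theorem [18]. Borbényi, Terlov and Tóth [5] proved an asymptotic form of that theorem, for which 5-connectivity suffices. Our Lemma D.2 is a signed, quantitative variant of their result.

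**[Motivation]** Park et al. [16] replace WL hashing by linear averaging in order to obtain small, stable representations. They argue that their random walk step incorporates node degrees, but leave open how much of the graph survives. Generic rigidity cannot answer this. On an unlabeled graph the diffused features are dependent rational numbers, generated by the very edges that are to be recovered.

**[Contributions]** We establish the following.

- **Completeness** of a single PWLR representation for every randomly perturbed graph, with an explicit margin (Theorem 2.2).
- **Optimality** of the required perturbation, up to a constant factor (Theorem 2.3).
- **Inverse stability** at polynomial precision for every 5-connected graph with noisy continuous features (Theorem 2.5).

## 2 Completeness of the PWLR Graph Representation

**[Algorithm]** Let $G=(V,E)$ be a simple graph on $n$ nodes, with adjacency matrix $A$, degree matrix $D$, and a scalar feature $x\in\mathbb R^V$. An unlabeled graph has $x=\mathbf 1$. Following [16], put
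$$M_G=(D+I)^{-1}(A+I),\qquad f^{[k_1,k_2]}=(M_G^T)^{k_2}M_G^{k_1}x .$$
Given $f=f^{[k_1,k_2]}$, insert the edges $uv$ in increasing order of the height $|f(u)-f(v)|$. The heights at which components merge form the sorted list $\varphi_{H_0}^{[k_1,k_2]}$. The remaining heights form $\varphi_{H_1}^{[k_1,k_2]}$. We omit the constant bias term of [16].

Our positive results use only the sorted list $h(G,f)$ of all heights. Merging the two lists does not increase distances in the maximum norm.

**Definition 2.1.** The pair $(G,f)$ is *$\varepsilon_0$-determined* if the following holds for every $0\le\varepsilon\le\varepsilon_0$. Let $G'$ be any graph with $n$ nodes and $|E|$ edges, and let $f'$ be any real function on its nodes with $\|h(G,f)-h(G',f')\|_\infty\le\varepsilon$. Then there are an isomorphism $\psi:G\to G'$, a sign $\sigma$ and a constant $c$ such that
$$|f'(\psi v)-\sigma f(v)-c|\le n\varepsilon\quad\text{for all }v\in V.$$

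The competitor $(G',f')$ is not assumed to be random or generic.

**Theorem 2.2 (Completeness).** *There is an absolute constant $C$ with the following property. Let $G_0$ be any graph on $n$ nodes, with maximum degree $\Delta_0$, and fix any feature $x$ with $|x_v|\ge1$ for all $v$. Let $Cd_*\le d\le n/2$. Obtain $G$ from $G_0$ by flipping each pair of nodes independently with probability $p=d/n$. Then, with high probability, $(G,f^{[0,1]})$ is $n^{-C\theta}$-determined, where*
$$\theta=\frac{\log(\Delta_0+d)}{\log d}.$$

The proof is in Appendix D.2. The exponent $\theta$ is bounded when $\Delta_0\le d^{O(1)}$. This covers Erdős–Rényi graphs, all base graphs of bounded degree, and all base graphs when $d\ge n^{\Omega(1)}$. In these cases each coordinate can be rounded to $O(\log n)$ binary places. The case $p=1/2$ says that PWLR determines almost every graph.

**[Random Walks]** On an unlabeled graph all heights vanish when $k_2=0$, whatever the value of $k_1$. One random walk step gives
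$$f^{[0,1]}(v)=\sum_{u\in N[v]}\frac{1}{\deg u+1}.$$
Large prime factors of the denominators keep the contributions of different degrees apart. Typical degrees in $G(n,d/n)$ fill a window of length about $\sqrt{d\log d}$, so this sum can carry about $\sqrt d\,(\log d)^{3/2}$ bits. That quantity reaches $\log n$ when $d$ has order $d_*$.

**Theorem 2.3 (Optimality).** *There is a constant $c>0$ such that the following holds for $x=\mathbf 1$ and $\log n\le d\le cd_*$. With high probability, $G(n,d/n)$ has exactly the same lists $\varphi_{H_0}^{[0,1]}$ and $\varphi_{H_1}^{[0,1]}$ as some non-isomorphic graph on $n$ nodes.*

A sorted list of $|E|$ numbers thus becomes complete at the same density, up to a constant, as the whole collection of balls of radius three. We also obtain the upper threshold of [13] for arbitrary base graphs.

**Corollary 2.4.** *In the setting of Theorem 2.2, with high probability no two nodes of $G$ have the same multiset of neighbor degrees, and $G$ is determined by its rooted balls of radius three.*

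**[Representation Stability]** With continuous features, the randomness can come from the features alone.

**Theorem 2.5 (Inverse stability).** *There is an absolute constant $C$ with the following property. Let $G$ be any 5-connected graph, and let the $x_v$ be independent with densities at most $\rho$. Suppose that $(M_G^T)^{k_2}M_G^{k_1}$ has least singular value $s>0$. Then $(G,f^{[k_1,k_2]})$ is $\varepsilon$-determined with probability at least $1-n^C\rho\varepsilon/s$.*

*If instead the $x_v$ are independent and uniform in $\{1,\dots,N\}$, then $(G,x)$ is $0$-determined with probability at least $1-n^C/N$.*

Thus $O(\log n)$ random bits per node suffice for uniqueness. Appendix B shows that the first assertion is false for 4-connected graphs, already when $k_1=k_2=0$.

**[Persistent Homology]** Both positive theorems follow from one deterministic criterion. Each cycle of a competing graph forces an approximate linear relation on $f$. We show that a false competitor forces $\ell$ independent relations that can be described with $O(\ell\log n)$ bits, for some $\ell\ge1$.

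**Definition 2.6.** Let $K\ge7$ be the absolute integer constant fixed in Appendix D.1. Take a forest on $n$ nodes and add $\ell\ge1$ edges, each closing a cycle with the forest. Loops and parallel edges are allowed, and at most $K\ell$ edges are used in all. Orient each edge and label it by a vector $\mathbf 1_a-\mathbf 1_b$ with $a,b\in V$. Let $R$ be the $\ell\times n$ matrix whose rows are the signed sums of the labels around the $\ell$ cycles. If $R$ has rank $\ell$, we call it a *test*.

**Proposition 2.7.** *If $G$ is 5-connected and $\|Rf\|_\infty>2n^2\varepsilon_0$ for every test $R$, then $(G,f)$ is $\varepsilon_0$-determined.*

**[Time Complexity]** The criterion gives uniqueness but no algorithm. In the setting of Theorem 2.2, with $x$ rational and $p\ge n^{-1/5}$, Appendix D.5 recovers $G$ from the exact representation in polynomial time, with high probability.

## 3 Conclusion

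One linear step followed by sorting identifies every slightly perturbed graph, and we have determined the order of the perturbation that this requires. The results concern scalar features, and the constants in the exponents are large. We leave open vector-valued features, efficient recovery of sparse graphs, and whether further random walk steps lower the threshold to order $\log n$.

# Appendix

- Appendix A fixes notation.
- Appendix B gives the 4-connected counterexample.
- Appendix C states the classical results that we use.
- Appendix D contains the proofs and the recovery algorithm.

## A Notations

| Notation | Meaning |
|---|---|
| $\tilde d_v$ | $\deg v+1$ |
| $N[Y]$ | The nodes of $Y$ together with their neighbors |
| $\delta(S)$ | The edges of $G$ with at least one end in $S$ |
| $c(G)$ | The number of connected components |
| $\mathbf 1_v$ | The coordinate vector of the node $v$ |
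| $R_v$ | The column of $R$ indexed by $v$ |
| $q$-random set | A set containing each node independently with probability $q$ |

"With high probability" means with probability tending to $1$ as $n\to\infty$, uniformly in the remaining data.

## B Example

Let $G$ be the square of the cycle on $1,\dots,n$. It is 4-regular and 4-connected. Let the $x_v$ be independent Gaussians with variance $1$ and mean $\max(0,v-n/2)$. We construct a non-isomorphic graph whose representation at $k_1=k_2=0$ is within $2^{-N}$ of that of $G$, where $N=\lceil n^{1/3}\rceil$.

Put $a_i=x_i+x_{i+1}$ and $b_j=a_{8j}-a_{8j+4}$ for $1\le j\le n/20$. The $b_j$ are independent centered Gaussians of variance $4$. In a group of $N$ indices, let $X$ count the nonempty subsets $S$ with $|\sum_{j\in S}b_j|\le2^{-N}$. Then $\mathbb EX=\Omega(N^{-1/2})$. The indicator vectors of two distinct nonempty sets have Gram determinant at least $1$, so $\mathbb EX^2=O(1)$. Hence $\mathbb P(X>0)=\Omega(1/N)$. There are $\Omega(n/N)$ independent groups, so such a set $S$ exists with high probability.

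Let $i_1<i_2<\cdots$ list the numbers $8j$ and $8j+4$ for $j\in S$. For each such $i$, replace the edge $\{i+1,i+3\}$ by $\{i,i+3\}$. The resulting graph $G'$ has a node of degree $5$, so $G'\not\cong G$. With $\pi_i(t)=a_i-t$, define
$$x'_v=\pi_{i_1}\circ\cdots\circ\pi_{i_m}(x_v),\qquad m=\#\{j:i_j+2\le v\}.$$

Set aside the three edges $\{n-1,1\}$, $\{n,1\}$ and $\{n,2\}$. On the rest of the graph, each modification detaches everything beyond the separator $\{i,i+1\}$, reflects it, and reattaches it with $i$ and $i+1$ exchanged. This preserves heights and cycles.

The heights of the three remaining edges change by at most $|\sum_S b_j|\le2^{-N}$. With high probability these edges have height about $n/2$, while all others have height $O(\sqrt{\log n})$. They therefore enter last and create cycles in both graphs. The lists $\varphi_{H_0}$ coincide, and the lists $\varphi_{H_1}$ differ by at most $2^{-N}$.

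## C Mathematical Background

### C.1 Cycle spaces

Orient the edges of a multigraph on $n$ nodes. The boundary map $\partial:\mathbb R^E\to\mathbb R^V$ sends an edge from $u$ to $v$ to $\mathbf 1_v-\mathbf 1_u$. We regard paths and cycles as signed vectors in $\mathbb R^E$.

The cycle space is $Z=\ker\partial$. Its orthogonal complement is spanned by the *signed stars* $\beta_v=\partial^T\mathbf 1_v$. For $F\subseteq E$, Euler's formula gives
$$\dim(Z\cap\mathbb R^F)=|F|-n+c(V,F).$$

**Theorem C.1 (Whitney [18]).** *Let $G$ be simple and 3-connected, and let $G'$ be a multigraph without isolated nodes. Any bijection between their edges under which cycles correspond to cycles is induced by an isomorphism.*

### C.2 Random graphs

We use Chernoff's bounds and the following two facts.

**Theorem C.2 ([7]).** *If $np\ge2\log n$, then $G(n,p)$ is 5-connected with high probability.*

**Theorem C.3 (de Moivre–Laplace; [4, Chapter 1]).** *Let $Y$ be binomial with mean $\mu$ and variance $\sigma^2\to\infty$. Uniformly over integers $j$ with $|j-\mu|\le\sigma^{5/4}$,*
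$$\mathbb P(Y=j)=(1+o(1))(2\pi\sigma^2)^{-1/2}e^{-(j-\mu)^2/2\sigma^2}.$$

## D Proofs

Three properties of tests follow directly from Definition 2.6.

- **(T1)** There are at most $n^{5K\ell}$ tests of rank $\ell$, since each labeled edge can be chosen in at most $n^4$ ways.
- **(T2)** A test of rank $\ell$ has integer entries bounded by $n$, zero row sums, and at most $2K\ell$ nonzero columns.
- **(T3)** Every nonzero sum of at most three vectors of the form $\mathbf 1_a-\mathbf 1_b$ is a test of rank $1$.

### D.1 Proof of Proposition 2.7

The first lemma is a node analogue of the reliability bounds of Lomonosov and Polesskii [14].

**Lemma D.1.** *If $G$ is 5-connected and $S$ is $q$-random, then $\gamma(q):=\mathbb E\,c(G-S)\le1+13q^{5/2}n$.*

*Proof.* For $s\in S$, let $k_s$ count the components of $G-S$ adjacent to $s$. Differentiating with respect to the inclusion probability of each node gives
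$$q\gamma'(q)=\mathbb E\sum_{s\in S}(k_s-1)\ \ge\ \frac12\,\mathbb E\sum_{s\in S,\ k_s\ge2}k_s-q^6n.$$
The last term appears because $k_s=0$ forces $N[s]\subseteq S$.

Fix a connected set $Y$ with $N[Y]\ne V$. The nodes of $N[Y]\setminus Y$ having a neighbor outside $N[Y]$ form a separator, so there are at least five of them. The event that $Y$ is a component of $G-S$ depends only on $S\cap N[Y]$. Given this event, each of those nodes has $k_s\ge2$ with probability at least $1-q$. At most one component has $N[Y]=V$. Therefore
$$q\gamma'\ge\tfrac52(1-q)(\gamma-1)-q^6n.$$
It follows that $(\gamma-1)q^{-5/2}e^{5q/2}$ has derivative at least $-13n$ on $(0,1)$. This function is negative at $q=1$, so it is at most $13n$ throughout. ∎

A *pair* consists of a simple 5-connected graph $G$ and a multigraph $G'$, with the same number $n$ of nodes and a common set $E$ of oriented edges. Primes refer to $G'$. The *defect* of the pair is $r=\dim\partial Z'$. A node $v'$ of $G'$ is *matched* if $\beta'_{v'}=\pm\beta_v$ for some node $v$ of $G$.

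**Lemma D.2 (compare [5]).** *Suppose that $\partial'P\neq0$ for every path $P$ of $G$ with distinct ends. Then all but at most $C_0(r+1)^{1/5}n^{4/5}$ nodes of $G'$ are matched, where $C_0$ is an absolute constant.*

*Proof.* Define $q$ by $r+1=q^{5/2}n$. We may assume $q\le1/4$, since otherwise $C_0=2$ suffices. The hypothesis implies that $G'$ has no loops.

Since $G$ is connected, $\dim Z\le\dim Z'$. Hence $Z_0=Z\cap Z'$ has codimension at most $r$ in both spaces. For every $F\subseteq E$, it follows that
$$|c(V,F)-c(V',F)|=|\dim(Z\cap\mathbb R^F)-\dim(Z'\cap\mathbb R^F)|\le r.\tag{1}$$

Let $S$ and $S^*$ be independent $q$-random subsets of $V$, and put $\gamma_S=\mathbb E[c(G-S-S^*)\mid S]$. Lemma D.1 gives $\mathbb E\gamma_S=O(q^{5/2}n)$.

Fix $S$. Let $E_1,\dots,E_k$ be the nonempty edge sets of the components of $(V',E\setminus\delta(S))$. These *parts* partition the edges of $G-S$. Let $T$ be the set of nodes of $G$ that meet at least two parts.

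**Bounding $|T|$.** Color the parts with two colors so that the set $T_2$ of nodes meeting both colors has size at least $|T|/2$. A random coloring achieves this on average. The color classes $F_1,F_2$ share no node in $G'$. By (1),
$$\lambda:=\dim(Z\cap\mathbb R^{F_1\cup F_2})-\dim(Z\cap\mathbb R^{F_1})-\dim(Z\cap\mathbb R^{F_2})\le3r.$$

Form a bipartite multigraph $\Gamma$ whose vertices are the components of $F_1$ and of $F_2$ in $G$ that meet $T_2$. Each node of $T_2$ is an edge of $\Gamma$, joining the two components that contain it. By Euler's formula, the cycle space of $\Gamma$ has dimension $\lambda$. Deleting the edges $T_2\cap S^*$ from $\Gamma$ therefore leaves at least $|T_2\cap S^*|-\lambda$ components.

After removing $S^*$, these components cover disjoint unions of components of $G-S-S^*$. Such a union is empty only if some vertex of $\Gamma$ in it lies entirely in $S^*$. There are at most $2|T_2|$ vertices of $\Gamma$, and each contains at least two nodes. Taking the expectation over $S^*$ gives
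$$\gamma_S\ge(q-2q^2)|T_2|-3r\ge q|T|/4-3r.\tag{2}$$

**Bounding $k$.** For each part $E_i$, choose one of its connected components $Q_i$ in $G$.

Suppose $Q_i$ contains at most one node of $T$, and fix a node $z$ of $Q_i$ outside $T$. With probability at least $q/2$, the set $S^*$ contains $V(Q_i)\cap T$ and misses $z$. In that case $V(Q_i)\setminus T$ contains a component of $G-S-S^*$. The sets $V(Q_i)\setminus T$ are disjoint, so at most $2\gamma_S/q$ parts are of this kind.

In each remaining $Q_i$, choose a path $P_i$ between two nodes of $T$. The vectors $\partial'P_i$ are nonzero and have disjoint supports. The span of the $P_i$ therefore meets $Z_0$ trivially, and so meets $Z$ in dimension at most $r$. Since $\partial$ maps this span into $\mathbb R^T$, there are at most $|T|+r$ such parts.

Together with (2), this gives $k\le(6\gamma_S+13r)/q$. Hence $\mathbb Ek=O(q^{3/2}n)$. By (1), the graph $(V',E\setminus\delta(S))$ has at least $|S|-r$ components. Its number $\iota$ of isolated nodes therefore satisfies
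$$\mathbb E\iota\ge qn-O(q^{3/2}n).\tag{3}$$

**Partial stars.** Call $v'$ *partial* if it is unmatched and its edges form a nonempty subset of some $\delta(v)$. Assign each partial node to one such $v$, and let $n_v$ nodes be assigned to $v$. Let $L_v$ be spanned by $\beta_v$ and the signed stars of these nodes.

The signed stars of $n_v$ non-isolated nodes have rank at least $n_v/2$. Also $\dim L_v\ge2$ when $n_v\ge1$. Hence $\dim L_v\ge1+n_v/4$.

For each $v$, fix $\dim L_v$ edges at $v$ whose coordinates parametrize $L_v$. The space $\sum_{v\in S}L_v$ projects onto the coordinates of those chosen edges $vz$ with $v\in S$ and $z\notin S$. Its expected dimension is therefore at least $q(1-q)\sum_v\dim L_v$.

This space also lies in $Z_0^\perp\cap\mathbb R^{\delta(S)}$, whose dimension is at most
$$r+\dim(Z^\perp\cap\mathbb R^{\delta(S)})=r+|S|+c(G-S)-1.$$
Thus $q(1-q)(n+\sum_v n_v/4)\le qn+O(q^{5/2}n)$, and there are $O(qn)$ partial nodes.

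**Counting isolated nodes.** By (1), at most $r+1$ nodes are isolated in $G'$ itself. A matched node is counted by $\iota$ with probability at most $q+q^5$, and a partial node with probability at most $2q$. The edges of any other node contain two disjoint edges of $G$ or form a triangle of $G$, so that node is counted with probability at most $4q^2$.

If $m$ nodes are matched, we obtain $\mathbb E\iota\le qm+O(q^2n)$. Comparison with (3) gives $m\ge n-O(\sqrt q\,n)$, as required. ∎

Fix an integer $K\ge7$ with $K-1\ge2C_0^5$.

**Proof of the proposition.** Let $(G',f')$ and $\varepsilon\le\varepsilon_0$ be as in Definition 2.1. Identify the edges of $G$ and $G'$ in sorted order, and orient them so that $f$ and $f'$ do not decrease along them.

Call a pair $(G_1,G_1')$, on subsets $V_1\subseteq V$ and $V_1'\subseteq V'$ of size $t\ge6$, a *reduction* if the following hold.

1. Two nodes are adjacent in $G_1$ exactly when a path of $G$ with no inner node in $V_1$ joins them.
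2. Each edge $e$ has such a path $P_e$ with $|\langle\partial e,f\rangle-\langle\partial'e,f'\rangle|\le|P_e|\varepsilon$, where $|P_e|\le n$ is the number of its edges.

Condition 1 by itself makes $G_1$ 5-connected, because paths in $G$ induce paths in $G_1$. The pair $(G,G')$ is a reduction. We show by induction on $t$ that every reduction admits a bijection $\psi:V_1\to V_1'$ and a sign $\sigma$ with
$$\partial'=\sigma\psi\partial,\tag{4}$$
where $\psi$ is extended linearly. Let $r$ be the defect of the reduction.

*Case $r=0$.* Here $Z'\subseteq Z$, so $Z'=Z$ and $G_1'$ is connected. Theorem C.1 gives $\psi$ with $\partial'e=\sigma_e\psi\partial e$ for signs $\sigma_e$. Since $Z=Z'$, these signs are constant on each cycle. Any two edges lie on a common cycle, so (4) follows.

*Case $r\ge1$ and $t\le(K-1)r$.* Choose a spanning forest of $G_1'$ and $r$ fundamental cycles whose images under $\partial$ are independent. These images are the rows of a test $R$. Summing condition 2 around each cycle gives $\|Rf\|_\infty\le n^2\varepsilon$. This contradicts the hypothesis, so the case does not occur.

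*Case $r\ge1$ and $t>(K-1)r$.* Here $t\ge7$. A path $P$ of $G_1$ from $a$ to $b\ne a$ with $\partial'P=0$ would give $|f(a)-f(b)|\le n^2\varepsilon$, contrary to (T3). Lemma D.2 therefore applies, and it gives nodes with $\beta'_{v'}=\tau\beta_v$, where $\tau=\pm1$.

For each neighbor $u$ of $v$, orient the edge $e_u$ from $v$ to $u$, reversing it in both graphs if necessary. Then $\partial'e_u=\tau(\mathbf 1_{u'}-\mathbf 1_{v'})$ for some node $u'\ne v'$. Delete $v$ and $v'$. For any two nonadjacent neighbors $u,w$ of $v$, add an edge with boundaries
$$\mathbf 1_w-\mathbf 1_u\quad\text{and}\quad\tau(\mathbf 1_{w'}-\mathbf 1_{u'}).$$
The paths $P_{e_u}$ and $P_{e_w}$ meet only in $v$, since otherwise $u$ and $w$ would be adjacent. Their union verifies condition 2 for the new edge. We have obtained a smaller reduction, which satisfies (4) for some $\psi$ and $\sigma$.

Now let $u\neq w$ be any neighbors of $v$, and write $\tau(\mathbf 1_{w'}-\mathbf 1_{u'})=\sigma\psi(\mathbf 1_a-\mathbf 1_b)$. Apply condition 2 to $e_u$, to $e_w$, and along a path from $b$ to $a$ in the smaller reduction. This gives
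$$|f(w)-f(u)-f(a)+f(b)|\le2n\varepsilon+n^2\varepsilon\le2n^2\varepsilon.$$
By (T3), $a=w$ and $b=u$. If $\tau=-\sigma$, then $u'=\psi w$ for every neighbor $w\ne u$. This is impossible because $v$ has at least three neighbors. Hence $\tau=\sigma$ and $u'=\psi u$ for every neighbor $u$. Setting $\psi v=v'$ proves (4).

For $(G,G')$, equation (4) says that $\psi$ is an isomorphism. Summing the edge errors along paths gives the bound $n\varepsilon$ in Definition 2.1. ∎

### D.2 Proof of Theorem 2.2

Put $\Delta=\Delta_0+d$ and $n'=\lfloor n/5\rfloor$. We first show that sums of reciprocal degrees are rarely small.

**Lemma D.3.** *For each $B\ge1$ there is a constant $C_B$ such that the following holds for large $n$, for $C_Bd_*\le d\le n/2$, and for $\eta=n^{-C_B\theta}$.*

*Let $Y_u$, $u\in I$, be independent $\mathrm{Bin}(n',p)$ variables, where $|I|\ge d^{0.9}$. Let each $D_u$ equal $b_u+Y_u$ or $b_u+n'-Y_u$, where $b_u$ is a positive integer and $\mathbb ED_u\le4\Delta$. For any real numbers $a_u$ with $|a_u|\ge1$,*
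$$\mathbb P\Big(\Big|\sum_{u\in I}\frac{a_u}{D_u}\Big|\le2\eta\Big)\le n^{-B}.$$

*Proof.* Fix $u$. Let $J$ consist of the first $L=\lfloor\frac1{10}\sqrt{d\log d}\rfloor$ integers above $\mathbb ED_u$. Then $J\subseteq[d/6,5\Delta]$. The variance of $D_u$ lies in $[d/11,d/5]$, so Theorem C.3 gives
$$\mathbb P(D_u=j)\ge d^{-0.6}\qquad(j\in J).\tag{5}$$

**Large prime factors.** We use an argument of Erdős (see [8]). For each prime at most $L$, mark an element of $J$ divisible by its highest power. If $j_0$ is marked for a prime, then the valuation of any other $j\in J$ at that prime is at most that of $j-j_0$. Hence the product of the unmarked elements with no prime factor above $L$ divides $L!$.

Every element of $J$ exceeds $L^{3/2}$, so this product has at most $2L/3$ factors. Only $o(L)$ elements are marked. Thus at least $L/4$ elements of $J$ have a prime factor above $L$. Such a prime divides no other element of $J$.

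Put $k=\lceil40(B+1)\log n/\log d\rceil$. Since $\sqrt d\,(\log d)^{3/2}\ge\sqrt{C_B}\log n$, we have $k\le L/4$ for large $C_B$. Choose distinct $j_1,\dots,j_k,j'_1,\dots,j'_k\in J$ so that each $j_i$ has a prime factor $q_i>L$.

**Identical summands.** Let $N=\lfloor d^{0.9}/2\rfloor$, and let $\Sigma_u$ be a sum of $N$ independent copies of $1/D_u$. By (5), we can sample each copy so that, for each $i$, it has *type $i$* with probability $2d^{-0.6}$. A copy of type $i$ equals $1/j_i$ or $1/j_i'$ according to a fair coin.

Call a type *full* if it occurs at least $b=\lceil d^{0.1}\rceil$ times. The total count of any $\lceil k/2\rceil$ given types is binomial with mean at least $\lceil k/2\rceil d^{0.3}/2$. By Chernoff's bound, fewer than $k/2$ types are full with probability at most $2^ke^{-kd^{0.3}/32}\le d^{-k}$.

Otherwise, condition on everything except $b$ coins of each full type. Then
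$$\Sigma_u=\text{constant}+\sum_{i\text{ full}}X_i\Big(\frac1{j_i}-\frac1{j_i'}\Big),$$
where the $X_i$ are independent $\mathrm{Bin}(b,1/2)$ variables. Suppose two outcomes differ in $X_i$. Since $b<q_i$, the difference of the two sums has negative $q_i$-adic valuation. It is therefore nonzero, and its absolute value is at least $\zeta=(5\Delta)^{-2k}$.

Each outcome has probability at most $b^{-k/4}$. Hence $\Sigma_u$ lies in any given interval of length less than $\zeta$ with probability at most
$$d^{-k}+d^{-k/40}\le2n^{-B-1}.\tag{6}$$
Also $\zeta\ge n^{-320(B+1)\theta}$, so $\eta\le\zeta/n$ for large $C_B$.

**General summands.** We use Hölder's inequality as in Halász [11]. Let $\Sigma=\sum_u a_u/D_u$, let $\chi_u$ be the characteristic function of $a_u/D_u$, and let $\omega$ be a centered Gaussian of variance $\eta^{-2}$. Retaining $2N$ of the factors, we obtain
$$\mathbb P(|\Sigma|\le2\eta)\le e^2\,\mathbb Ee^{-\Sigma^2/2\eta^2}\le e^2\,\mathbb E\prod_u|\chi_u(\omega)|\le e^2\max_u\mathbb E|\chi_u(\omega)|^{2N}.$$
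The last expectation equals $\mathbb E\exp(-a_u^2(\Sigma_u-\Sigma_u')^2/2\eta^2)$, where $\Sigma_u'$ is an independent copy of $\Sigma_u$. Split according to whether $|\Sigma_u-\Sigma'_u|\le\zeta/3$. By (6), the expectation is at most $2n^{-B-1}+e^{-n^2/18}$, which proves the lemma. ∎

**Proof of the theorem.** Put $B=64(5K+3)$, take $\eta$ from Lemma D.3, and write $f=f^{[0,1]}$. Thus $f=(A+I)w$, where $w_u=x_u/\tilde d_u$.

**Exchangeable edges.** Partition $V$ in advance into $4K$ blocks of nearly equal size. For a block $U$ and distinct nodes $v,v^*\notin U$, let $U(v,v^*)$ be the set of nodes of $U$ adjacent in $G_0$ to both or neither of $v,v^*$. Call the pair *compatible* if $|U(v,v^*)|\ge|U|/3$. Among any three nodes outside $U$, some pair is compatible.

Let $W(v,v^*)$ be the set of nodes of $U(v,v^*)$ adjacent in $G$ to exactly one of $v,v^*$. With independent fair bits $\xi_u$, define
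$$\kappa(U,v,v^*)=\sup_{t\in\mathbb R}\ \mathbb P_\xi\Big(\Big|\sum_{u\in W(v,v^*)}\xi_uw_u-t\Big|\le\eta\Big).$$
Let $\mathcal E$ be the event that $\kappa\le n^{-B/4}$ for all blocks and all compatible pairs. We claim that $\mathcal E$ holds with high probability.

Fix a block and a compatible pair. For an independent copy $\xi'$ of $\xi$,
$$\mathbb E\kappa^2\le\mathbb P\Big(\Big|\sum_{u\in W(v,v^*)}(\xi_u-\xi_u')\frac{x_u}{\tilde d_u}\Big|\le2\eta\Big).$$
For each $u\in U$, reserve $n'$ pairs $uz$ with $z\notin U\cup\{v,v^*\}$ that are all edges of $G_0$ or all non-edges of $G_0$. The reserved sets are disjoint. Reveal $\xi$, $\xi'$ and all unreserved pairs.

This determines $I=\{u\in W(v,v^*):\xi_u\ne\xi_u'\}$, whose size is binomial with mean at least $d/(30K)$. Except with probability $ne^{-\Omega(d)}\le n^{-B}$, we have $|I|\ge d^{0.9}$ and at most $2d$ revealed flips at each node. The numbers $\tilde d_u$, $u\in I$, are then conditionally independent and satisfy the hypotheses of Lemma D.3.

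Hence $\mathbb E\kappa^2\le2n^{-B}$. Markov's inequality and a union bound over $O(n^2)$ choices prove the claim.

**Choosing pairs for a test.** Fix a test $R$ of rank $\ell$. By (T2), some block $U$ contains at most $\ell/2$ nonzero columns. Let $\mathcal U$ be the span of the columns $R_u$, $u\in U$. The quotient $\mathbb R^\ell/\mathcal U$ has dimension $s\ge\ell/2$. The images of the columns outside $U$ span this quotient and sum to zero, so $s+1$ of them are affinely independent.

If $s\ge2$, form $\lfloor(s+1)/3\rfloor\ge s/4$ disjoint triples from these nodes, and take a compatible pair from each. If $s=1$, then $\ell\le2$ and $R$ has boundedly many nonzero columns. The images then include a positive number, a negative number and zero, and we take a compatible pair from three such nodes.

In either case we have at least $\ell/8$ disjoint compatible pairs $(v_i,v_i^*)$. Their differences $y_i=R_{v_i}-R_{v_i^*}$ are independent modulo $\mathcal U$.

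Apply Gram–Schmidt orthogonalization to a basis of $\mathcal U$ chosen among the columns, followed by the $y_i$. These are at most $\ell$ independent integer vectors, each of length at most $n^2$. The product of the orthogonalized lengths is the square root of a positive integer, so it is at least $1$. Hence fewer than $\ell/16$ of these lengths are below $n^{-32}$. Discarding the corresponding pairs leaves at least $\ell/16$ pairs with
$$\operatorname{dist}\big(y_i,\ \mathcal U+\operatorname{span}(y_j:j<i)\big)\ge n^{-32}.\tag{7}$$
All these choices depend only on $R$ and $G_0$.

**The probability for one test.** Reveal all of $G$ except, for each $i$ and each $u\in W(v_i,v_i^*)$, which of the two edges $uv_i$, $uv_i^*$ is present. The two pairs have the same status in $G_0$, so the indicators $\xi_{iu}=A_{uv_i}$ are conditionally independent fair bits.

Every degree is now known except those of the nodes $v_i,v_i^*$. In particular, the numbers $\kappa(U,v_i,v_i^*)$ are known. There are at most $n^{2\ell}$ candidate lists for the unknown degrees. We take a union bound over the candidates, without conditioning on them.

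Each candidate specifies a fixed vector $\hat w$, and the correct candidate has $\hat w=w$. Replacing $uv_i^*$ by $uv_i$ changes $R(A+I)\hat w$ by
$$w_uy_i+(\hat w_{v_i}-\hat w_{v_i^*})R_u.$$
Therefore
$$R(A+I)\hat w\equiv\text{constant}+\sum_i\Xi_i\,y_i\pmod{\mathcal U},\qquad\Xi_i=\sum_{u\in W(v_i,v_i^*)}\xi_{iu}w_u,$$
and the $\Xi_i$ are conditionally independent.

Suppose $\|R(A+I)\hat w\|_\infty\le n^{-33}\eta$. Project onto the part of $y_i$ orthogonal to $\mathcal U$ and to the earlier $y_j$. By (7), $\Xi_i$ lies within $\eta$ of a value determined by the $\Xi_j$ with $j>i$. Revealing the $\Xi_i$ in reverse order bounds the probability of this by $\prod_i\kappa(U,v_i,v_i^*)$. Hence
$$\mathbb P\big(\mathcal E\text{ and }\|Rf\|_\infty\le n^{-33}\eta\big)\le n^{2\ell-B\ell/64}=n^{-(5K+1)\ell}.$$

**All tests.** By (T1), with high probability
$$\|Rf\|_\infty>n^{-33}\eta\quad\text{for every test }R.\tag{8}$$
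Each pair of nodes is independently an edge of $G$ with probability at least $p$. By Theorem C.2, $G$ is 5-connected with high probability. Proposition 2.7 now shows that $(G,f)$ is $n^{-36}\eta$-determined. Since $\theta\ge1$, the theorem holds with $C=C_B+36$. ∎

**Proof of Corollary 2.4.** Take $x=\mathbf 1$. The value $f(v)$ depends only on the multiset of degrees of the neighbors of $v$, and $f$ is injective by (8) and (T3). The ball of radius three about $v$ determines the heights of all edges at $v$. The balls therefore determine $n$ and $h(G,f)$, and hence $G$. ∎

### D.3 Proof of Theorem 2.3

We count the possible representations. Let $J$ be the set of integers within $10\sqrt{d\log d}$ of $d$. Chernoff's bound gives $\mathbb P(\tilde d_v\notin J)\le d^{-20}$. With high probability, $G$ therefore has the following properties.

- It has between $nd/3$ and $nd$ edges.
- Every node satisfies $\tilde d_v\le6d$.
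- At most $n/d^5$ nodes have $\tilde d_v\notin J$.

Consider graphs with these properties. Call an edge $uv$ *ordinary* if $\tilde d_z\in J$ for all $z\in N[u]\cup N[v]$. At most $(6d)^2n/d^5\le n/d^2$ edges are not ordinary.

Let $\Lambda=\prod_{j\in J}j$. Then $\log\Lambda=O(\sqrt d\,(\log d)^{3/2})\le\frac12\log n$ when $c$ is small. The height of an ordinary edge is a multiple of $1/\Lambda$ in $[0,2]$. So there are at most $(n^2)^{2\sqrt n+1}$ multisets of ordinary heights.

Every other height is a multiple of $1/\lfloor6d\rfloor!$ in $[0,6d]$, and has $e^{O(d\log d)}$ possible values. There are thus $e^{O(n)}$ possible lists $h(G,f)$. Each splits into $\varphi_{H_0}$ and $\varphi_{H_1}$ in at most $2^{nd}$ ways.

Consequently, at most $e^{O(nd)}$ isomorphism classes with the three properties are determined by their representations. Each class has probability at most
$$n!\,p^{nd/3}=e^{-\Omega(nd\log n)}.$$
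Their total probability tends to zero. ∎

### D.4 Proof of Theorem 2.5

Put $\Phi=(M_G^T)^{k_2}M_G^{k_1}$, and fix a test $R$ of rank $\ell$. Then
$$\det(R\Phi\Phi^TR^T)\ge s^{2\ell}\det(RR^T)\ge s^{2\ell}.$$
By the Cauchy–Binet formula, $R\Phi$ has an $\ell\times\ell$ minor of absolute value at least $(s/\sqrt n)^\ell$. Condition on the coordinates of $x$ outside this minor. A change of variables gives
$$\mathbb P(\|R\Phi x\|_\infty\le2n^2\varepsilon)\le(4n^{5/2}\rho\varepsilon/s)^\ell.$$

Put $y=4n^{5K+5/2}\rho\varepsilon/s$. By (T1) and Proposition 2.7, the failure probability is at most $\min(1,\sum_{\ell\ge1}y^\ell)\le2y$.

For uniform integer features, conditioning outside a nonzero minor of $R$ gives $\mathbb P(Rx=0)\le N^{-\ell}$. The same union bound applies. ∎

### D.5 Time Complexity

Assume the setting of Theorem 2.2, with $x$ rational and $p\ge n^{-1/5}$. With high probability (8) holds, and any four nodes have at least three common neighbors. We use trilateration, a standard method in distance geometry (see the discussion in [6]).

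Find three heights with $h_1+h_2=h_3$. They exist because $G$ contains a triangle. By (8) and (T3), any such heights belong to a triangle. Up to an isometry of the line, $0$, $h_1$ and $h_3$ are therefore three known values of $f$.

Now add a number $t$ to the known values whenever its distances to three distinct known values $f(a),f(b),f(c)$ are all heights. In that case there are signed edge boundaries $\alpha_1,\alpha_2,\alpha_3$ with
$$t=\langle\mathbf 1_a+\alpha_1,f\rangle=\langle\mathbf 1_b+\alpha_2,f\rangle=\langle\mathbf 1_c+\alpha_3,f\rangle.$$
By (8) and (T3), the three vectors paired with $f$ coincide. If this common vector were not a coordinate vector, it would be positive at $a$, $b$ and $c$. But it has at most two positive entries. Hence $t$ is a value of $f$.

The first round finds all common neighbors of the initial triangle. Every other node has three neighbors among these, so the second round finds all remaining values. Finally, by (8) and (T3), $uv$ is an edge exactly when $|f(u)-f(v)|$ is a height. Every step takes time polynomial in the size of the representation.
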